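# On the Oracle Complexity of Nonlinear Integer Maximization with a Test Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite test set recognizes the optimal solutions of an integer program. We determine what it costs to find one when nothing else is known about the objective function. Fix an integer matrix $A$ with a $d$-dimensional kernel, and a finite set $T$ of integer kernel vectors containing the Graver basis of $A$. On every nonempty finite set $\{x\in\mathbb Z^n: Ax=b,\ l\le x\le u\}$, maximizing an objective that has $T$ as a universal test set takes
$$\Theta\Big(\max_{1\le k\le d}\ \log^k(w_k+2)\Big)$$
function evaluations in the worst case. Here $w_1\ge\dots\ge w_d$ are the successive widths of the feasible set, and the constants depend only on $A$ and $T$. The upper bound is deterministic, and it improves on nested binary search when the widths are sufficiently unbalanced. The lower bound holds for randomized algorithms. In variable dimension $n$, with bounds of polynomial bit length, $2^{n-1}$ evaluations can be necessary even when the signed unit vectors form a test set.

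*Key words:* Integer programming, test sets, Graver basis, oracle complexity, zonotope

## 1 Introduction and related work

A test set for an integer program supplies an improving step at every feasible point that is not optimal. Repeating such steps solves the program, and this is a principal reason for seeking test sets for nonlinear objective functions. It leaves open how efficiently a program can be solved once its test set is known. We answer this question in the model where the objective is given by an evaluation oracle.

We first fix notation. For $A\in\mathbb Z^{m\times n}$, let
$$L(A):=\{x\in\mathbb R^n:Ax=0\},\qquad \Lambda(A):=\mathbb Z^n\cap L(A),\qquad d:=\dim L(A).$$
We assume $d\ge1$. For an integral right-hand side $b$ and integral or infinite bounds $l\le u$, let
$$F(A,b,l,u):=\{x\in\mathbb Z^n: Ax=b,\ l\le x\le u\}.$$
We write $g\sqsubseteq h$ if $g_ih_i\ge0$ and $|g_i|\le|h_i|$ for all $i$. The *Graver basis* $G(A)$ is the finite set of $\sqsubseteq$-minimal elements of $\Lambda(A)\setminus\{0\}$. Every $h\in\Lambda(A)$ is a *conformal sum* of its elements, that is, a sum of vectors $g\in G(A)$ with $g\sqsubseteq h$; see [15].

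A set $T\subset\Lambda(A)$ is a (universal) *test set* for $f:\mathbb Z^n\to\mathbb R$ if, for all $b,l,u$, every non-optimal $x\in F(A,b,l,u)$ admits a $t\in T$ such that $x+t$ is feasible and $f(x+t)>f(x)$. By considering the smallest box containing $x$ and $x+h$, we see that this is equivalent to the following condition for all $x\in\mathbb Z^n$ and $h\in\Lambda(A)$:
$$f(x+h)>f(x)\quad\Longrightarrow\quad f(x+t)>f(x)\ \text{ for some } t\in T \text{ with } t\sqsubseteq h. \tag{1}$$

**Theorem 1.1 (Graver [7]; Murota, Saito and Weismantel [14])** *The Graver basis $G(A)$ is a test set for every linear function and, more generally, for every separable concave function.*

Conversely, a set that is a test set for all linear functions must contain $G(A)$. Lee, Onn and Weismantel [11] obtained finite test sets for a larger class of objectives, defined by oriented subadditivity and superadditivity. They point out the resulting augmentation algorithm, without bounding its running time. For separable objectives, a test set does lead to an efficient algorithm.

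**Theorem 1.2 (Hemmecke, Onn and Weismantel [9])** *Given $G(A)$, an integer-valued separable concave function $f$ can be maximized over a finite set $F(A,b,l,u)$ in oracle time polynomial in the encoding length of $A$, $G(A)$, $b,l,u$ and a bound for $|f|$ on that set.*

A similar result holds for certain nonseparable polynomials [10]. These proofs use inequalities between the values of $f$ along conformal sums, which say much more than (1). We ask what can be done with (1) alone.

Let $F=F(A,b,l,u)$ be nonempty and finite. The *width* of coordinate $i$ is $\max_Fx_i-\min_Fx_i$. For $k=1,\dots,d$, let $w_k$ be the least $w$ such that
$$\dim\{v\in L(A): v_i=0\text{ for every coordinate } i \text{ of width at most } w\}<k.$$
We call $w_1\ge\dots\ge w_d$ the *successive widths* of $F$. For $A=0$ they are the side lengths of the box $F$. Put
$$\chi(F):=\max_{1\le k\le d}\big(\log_2(w_k+2)\big)^k.$$
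An algorithm knows $A,T,b,l,u$ and may evaluate $f$ at any integer points. By convention, it must have evaluated the point that it returns.

**Theorem 1.3** *Let $A\in\mathbb Z^{m\times n}$, and let $T\subset\Lambda(A)$ be finite. There are constants $\alpha,\beta>0$, depending only on $A$ and $T$, such that the following hold for every nonempty finite $F=F(A,b,l,u)$.*

*(i) A deterministic algorithm maximizes over $F$ every function that has $T$ as a test set, using at most $\beta\chi(F)$ evaluations. It only compares function values, and for fixed $A$ and $T$ it runs in polynomial time.*

*(ii) Suppose that $T\supseteq G(A)$. Every randomized algorithm that maximizes each such function with probability at least $1/2$ uses at least $\alpha\chi(F)$ evaluations in the worst case. This remains true for functions whose values on $F$ are integers of absolute value $O(w_1)$.*

When all successive widths are of order $N$, the complexity is $\Theta(\log^dN)$. Hence Theorem 1.2 does not extend to all objectives that have $G(A)$ as a test set. It fails even if the running time may be multiplied by an arbitrary function of $A$.

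On the other hand, nested binary search uses on the order of $\prod_k\log(w_k+2)$ evaluations, and this is not optimal in general. If $\log w_k$ is about $\lambda^{1/k}$ for each $k$, the product has order $\lambda^{1+1/2+\dots+1/d}$. Theorem 1.3 gives order $\lambda$, the cost of one binary search along the longest side.

The closest related bounds concern fixed points and orientations. For Tarski fixed points, Etessami, Papadimitriou, Rubinstein and Yannakakis [4] proved an $\Omega(\log^2N)$ bound in the plane by hiding one binary search behind another. We use this idea through $d$ levels. For the Tarski problem itself the exponent is smaller than $d$ once $d\ge3$ [6]; see [2] for recent bounds. The lexicographic comparison in Section 3 is akin to the one-permutation discrete contractions of Fearnley, Gordon, Mehta and Savani [5], where only a restricted family of slices is controlled. The main difficulty here is to satisfy (1) for all bounds and for a prescribed matrix. On $\{0,1\}^n$, the injective functions that have the signed unit vectors as a test set are the completely unimodal functions of [8]. A superpolynomial query lower bound for the associated orientations appeared recently [16]. We make no claim about the 0/1 case in variable dimension.

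Section 2 proves the upper bound. In Section 3 we turn piecewise affine contractions into objective functions that have $G(A)$ as a test set. In Section 4 we choose the contraction at random and bound the number of evaluations from below. Section 5 transfers this bound to arbitrary feasible sets and to variable dimension.

## 2 Maximizing with a finite test set

In this section $T$ is a finite test set for $f$. Let $R$ be the largest of the numbers $2\|t\|_\infty$, $t\in T$, and $\|g\|_\infty$, $g\in G(A)$. We begin by showing that superlevel sets have no large gaps.

**Lemma 2.1** *Any two points $p,p'\in F(A,b,l,u)$ are joined by a sequence of feasible points of value at least $\min\{f(p),f(p')\}$ in which consecutive points have $\ell_\infty$-distance at most $R$.*

PROOF. We use induction on $\|p'-p\|_1$. Let $S$ be the set of integer points $x\ne p,p'$ with $Ax=b$ and $x-p\sqsubseteq p'-p$. These points are feasible. If $S$ is empty, then $p'-p\in G(A)\cup\{0\}$, and we are done. If some $x\in S$ has value at least $\min\{f(p),f(p')\}$, we apply induction to $p,x$ and to $x,p'$.

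Otherwise, let $x$ maximize $f$ on $S$. By (1), there is a $t\in T$ with $t\sqsubseteq p-x$ and $f(x+t)>f(x)$. The point $x+t$ lies in $S\cup\{p\}$, so it equals $p$. In the same way $p'-x\in T$. Therefore $\|p'-p\|_\infty\le R$. □

Fix a nonempty finite $F=F(A,b,l,u)$. Scan the coordinates in order of nondecreasing width, and keep each one that is linearly independent on $L(A)$ of those already kept. This selects $d$ coordinates, with widths $w_d,\dots,w_1$, and they determine the points of $F$.

A *box* $B$ restricts each selected coordinate $i$ to an interval $I_i$ of integers. Let $F(B)$ be the set of points of $F$ in $B$. It is again of the form $F(A,b,l',u')$. In a *$k$-box*, an ordered list of $k$ selected coordinates is declared *active*, and every other interval has at most $R$ elements.

The next lemma says that one bit of the $i$-th active coordinate of the optimum costs about $\lambda_i^{i-1}$ evaluations, provided that we do not prescribe in which coordinate progress is made.

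**Lemma 2.2** *There are constants $\beta_0,\dots,\beta_d$, depending only on $A$ and $T$, with the following property. Let $B$ be a $k$-box with active coordinates numbered $1,\dots,k$. Let $\omega,\lambda_1,\dots,\lambda_k$ be positive integers such that $|I_i|<2^{\lambda_i}$ and $\lambda_i^{i-1}\le\omega$ for all $i\le k$. With at most $\beta_k\omega$ evaluations, we can obtain one of these outcomes:*

*(a) an optimal point of $F(B)$, or the conclusion that $F(B)$ is empty;*

*(b) an active coordinate $i$ and a nonempty interval $J\subset I_i$ such that $x_i\in J$ for all optimal points $x$ of $F(B)$, and*
$$|J|\le 2^{-\omega/\lambda_i^{i-1}}|I_i|.$$

PROOF. We use induction on $k$. For $k=0$ we enumerate $F(B)$, so $\beta_0:=R^d$ suffices. Let $k\ge1$. Deciding feasibility needs no evaluations, so assume $F(B)\neq\emptyset$. Put
$$\nu:=\max_{i\le k}\lambda_i^{i-1}\le\omega.$$
We describe a *round*, which achieves (a) or (b) with $\nu$ in place of $\omega$.

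During a round we keep an incumbent $z\in F(B)$. It is arbitrary at first and is only ever improved. Let
$$U:=\{x\in F(B):f(x)\ge f(z)\}.$$
For active $j$, a *$j$-wall* is the intersection $W$ of $B$ with a slab $a\le x_j<a+R$, where $a\in\mathbb Z$. It is a $(k-1)$-box, in which the other active coordinates keep their order and their numbers $\lambda_i$. Call $W$ *beaten* if it is disjoint from $U$. A beaten wall stays beaten. By Lemma 2.1, all of $U$ then lies on the same side of the slab as $z$.

The following procedure, applied to a $j$-wall $W$, either ends the round or returns with $W$ beaten. It starts by applying the induction hypothesis to $W$, with budget $\nu$.

*Outcome (a).* If $F(W)$ is empty, return. Otherwise replace $z$ by the optimal point of $F(W)$ if that point is better. Then evaluate all $z+t\in F(B)$ with $t\in T$. If none is better than $z$, then $z$ is optimal in $F(B)$ and the round ends. If one is better, make it the incumbent. Now $W$ is beaten, and we return.

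*Outcome (b), with coordinate $i$ and interval $J$.* We must have $i<j$. Indeed, a coordinate $i>j$ has position $i-1$ among the active coordinates of $W$, so it would give
$$|J|\le 2^{-\nu/\lambda_i^{i-2}}|I_i|\le2^{-\lambda_i}|I_i|<1.$$
Thus $i$ has the same position in $W$ as in $B$, and $|J|\le2^{-\nu/\lambda_i^{i-1}}|I_i|$. Apply the procedure recursively to the two $i$-walls whose slabs lie immediately to the left and to the right of $J$. If both calls return, both walls are beaten, and there are two cases.

- If $z_i\in J$, then $x_i\in J$ for all $x\in U$. The round ends with outcome (b) for $B$.
- If $z_i\notin J$, then no $x\in U$ has $x_i\in J$. In particular the optimal points of $F(W)$ are not in $U$. Hence $W$ is beaten, and we return.

To perform a round, choose $j$ with $\lambda_j^{j-1}=\nu$, and apply the procedure to a $j$-wall containing a median of $I_j$. If the call returns, all optimal points of $F(B)$ lie on a known side of this wall. This at least halves $I_j$, which is outcome (b) with budget $\nu$.

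The index of the wall decreases in every recursive call, so a round makes fewer than $2^k$ calls. It therefore uses at most $2^k(\beta_{k-1}\nu+|T|+1)$ evaluations.

After a round with outcome (b), replace $I_i$ by $J$. This does not change the set of optimal points. After $k\lceil\omega/\nu\rceil\le2k\omega/\nu$ such rounds, some coordinate has been reduced at least $\omega/\nu$ times, and we have outcome (b) with budget $\omega$. So $\beta_k:=2^{k+1}k(\beta_{k-1}+|T|+1)$ suffices. □

PROOF of Theorem 1.3(i). Take the smallest box containing $F$. Make all $d$ selected coordinates active, the $i$-th having width $w_i$. Apply Lemma 2.2 with
$$\lambda_i:=\lceil\log_2(w_i+2)\rceil,\qquad \omega:=\max_i\lambda_i^i\le2^d\chi(F).$$
Outcome (b) would give $|J|<1$, so we obtain an optimal point. The widths and the initial incumbents are found by linear integer programming in the fixed dimension $n$, which takes polynomial time [13]. □

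## 3 Objective functions from contractions

We now construct functions on $\Lambda:=\Lambda(A)$ that satisfy (1) with $T=G:=G(A)$. Their values are pairs, ordered lexicographically; Section 5 converts the pairs to numbers. The value at $x$ will be the maximum of a score over a zonotope placed at $x$. For cubes, this step is suggested by the approximation of $\ell_1$-convex sets by unions of grid cells in Leinster [12].

Choose $Y\in\mathbb Z^{d\times n}$ such that, for each $k\le d$, the first $k$ rows of $Y$ define an injective map on the span of any $k$ linearly independent elements of $G$. Such a matrix exists, because it only has to avoid the zeros of finitely many nonzero polynomials. We identify $L(A)$ with $\mathbb R^d$ through $Y$, so that $\Lambda\subset\mathbb Z^d$.

In this section and the next, coordinate subscripts and the maximum norm $\|\cdot\|$ refer to the new coordinates. The symbols $\sqsubseteq$ and $\|\cdot\|_\infty$ still refer to the original ones. Put $\|v\|_{[k]}:=\max_{i\le k}|v_i|$ and $\|v\|_{[0]}:=0$. Fix an integer $\kappa\ge1$ such that, for all $k\le d$,
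$$\|v\|\le\kappa\|v\|_{[k]}\quad\text{if } v \text{ is a linear combination of at most } k \text{ elements of } G, \tag{2}$$
and such that
$$\sum_{g\in G}\|g\|\le\kappa,\qquad \kappa^{-1}\|v\|\le\|v\|_\infty\le\kappa\|v\|\quad\text{for all } v\in L(A). \tag{3}$$

Let $Z$ be the Minkowski sum of the segments $[-\frac12,\frac12]g$, one for each pair $\pm g\in G$. At every point of a translate of $Z$, the cone of feasible directions is generated by elements of $G$. The direction space of every face is spanned by elements of $G$.

**Definition 3.1** Let $\xi,c\in\mathbb R^d$. The *level* of $\xi$ relative to $c$ is the largest $k$ such that $\xi_i=c_i$ for all $i\le k$. If $k<d$, its *sign* is $\sigma:=\operatorname{sgn}(c_{k+1}-\xi_{k+1})$ and its *score* is $\varphi(\xi,c):=(k,\sigma\xi_{k+1})$. If $k=d$, its score is $(d,0)$.

The function $\varphi(\cdot,c)$ attains its maximum on every translate $X$ of $Z$. Indeed, the points of highest level in $X$ form a polytope, and if that level is less than $d$, the sign is constant on this polytope.

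**Lemma 3.2** *Let $\xi$ maximize $\varphi(\cdot,c)$ on $X$, with level $k<d$ and sign $\sigma$. Let $C$ be the cone of feasible directions of $X$ at $\xi$. Then*
$$\|v\|\le2\kappa^2\|v\|_{[k]}-\kappa\sigma v_{k+1}\qquad\text{for all } v\in C. \tag{4}$$

PROOF. We have $\sigma v_{k+1}\le0$ for all $v\in C$ with $\|v\|_{[k]}=0$. By the Farkas Lemma, there is a $y\in\mathbb R^k$ such that
$$p_y(v):=\sigma v_{k+1}-\sum_{i\le k}y_iv_i$$
is nonpositive on $C$. The set $G':=\{g\in G:p_y(g)\le0\}$ contains $G\cap C$. It spans $\mathbb R^d$, since $G=-G$. Hence the nonempty polyhedron $\{y':p_{y'}(g)\le0\text{ for all }g\in G'\}$ has a vertex. Let $p$ be the functional belonging to this vertex. It is nonpositive on $C$, and it vanishes on a space $V$ spanned by $k$ linearly independent elements of $G$.

Let $\pi v$ be the unique vector in $V$ with the same first $k$ coordinates as $v$. Then
$$p(v)=\sigma(v-\pi v)_{k+1},\qquad \|\pi v\|\le\kappa\|v\|_{[k]}.$$
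For $g\in G\cap C$, the vector $g-\pi g$ is a combination of at most $k+1$ elements of $G$. So (2) gives $\|g-\pi g\|\le-\kappa p(g)$. By the triangle inequality, $\|v-\pi v\|\le-\kappa p(v)$ for all $v\in C$. It follows that
$$\|v\|\le\|\pi v\|-\kappa p(v)\le(1+\kappa)\|\pi v\|-\kappa\sigma v_{k+1},$$
which implies (4). □

**Lemma 3.3** *The maximizer $\Psi_X(c)$ of $\varphi(\cdot,c)$ on $X$ is unique, and*
$$\|\Psi_X(c)-\Psi_X(c')\|\le3\kappa^2\|c-c'\|.$$

PROOF. Let $\xi,\xi'$ be maximizers for $c,c'$, named so that $\varphi(\xi,c)\le\varphi(\xi',c')$. Let $k$ be the level of $\xi$. Put $v:=\xi'-\xi$ and $\delta:=\|c-c'\|$. Then $\|v\|_{[k]}\le\delta$, which settles the case $k=d$.

Let $k<d$, and let $\sigma$ be the sign of $\xi$. If $\xi'$ has the same level and sign, then $\sigma v_{k+1}\ge0$. Otherwise $\sigma\xi'_{k+1}\ge\sigma c'_{k+1}$, while $\sigma\xi_{k+1}<\sigma c_{k+1}$, so $\sigma v_{k+1}\ge-\delta$. In both cases (4) gives $\|v\|\le3\kappa^2\delta$. Taking $c'=c$ proves uniqueness. □

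Next we let $c$ vary with $\xi$. Put
$$\varepsilon:=\frac1{6\kappa^2},\qquad D:=6\kappa^2(d+1).$$

**Definition 3.4** A map $\gamma:\mathbb R^d\to\mathbb R^d$ is *admissible* if it is $\varepsilon$-Lipschitz and agrees, at each point, with some $\varepsilon$-Lipschitz affine map whose coefficients and constant terms lie in $D^{-1}\mathbb Z$.

For admissible $\gamma$, let $\Phi(\xi):=\varphi(\xi,\gamma(\xi))$. From now on, the level and sign of $\xi$ are taken relative to $\gamma(\xi)$. By Lemma 3.3, $\Psi_X\circ\gamma$ is a contraction of $X$. We denote its unique fixed point by $\xi(X)$.

**Lemma 3.5** *Let $\xi=\xi(X)$, and let $C$ be the cone of feasible directions of $X$ at $\xi$. Then $\xi$ is the unique maximizer of $\Phi$ on $\xi+C$, and hence on $X$.*

PROOF. Let $k$ be the level of $\xi$. If $k=d$, the claim holds because $\gamma$ has only one fixed point. Let $k<d$, let $\sigma$ be the sign of $\xi$, and let $\eta=\xi+v$ with $0\ne v\in C$. We may assume that $\eta$ has level at least $k$. Then $\|v\|_{[k]}\le\varepsilon\|v\|$, and (4) yields
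$$\sigma v_{k+1}\le-\frac2{3\kappa}\|v\|<-\varepsilon\|v\|.$$
Consequently
$$\sigma(\gamma_{k+1}(\eta)-\eta_{k+1})\ \ge\ \sigma(\gamma_{k+1}(\xi)-\xi_{k+1})-\varepsilon\|v\|-\sigma v_{k+1}\ >\ 0.$$
So $\eta$ has level $k$ and sign $\sigma$. Since $\sigma v_{k+1}<0$, we get $\Phi(\eta)<\Phi(\xi)$. □

One small translation removes degeneracy for all admissible maps at once. Put
$$H:=d!\,(2D\kappa)^d,\qquad E:=(4H)^{d+1},\qquad \theta_i:=(4H)^{-i}\quad(i=1,\dots,d).$$
For $x\in\Lambda$, let $X(x):=x+\theta+Z$. By (3), $X(x)$ lies within distance $\kappa$ of $x$. These sets cover $\mathbb R^d$, because $Z$ contains a fundamental parallelepiped of a full-rank sublattice of $\Lambda$.

**Lemma 3.6** *No point of level $k$ lies on a face of $X(x)$ of dimension less than $k$. Moreover, the second entry of $\Phi(\xi(X(x)))$ is a rational number with denominator at most $E$.*

PROOF. Let $\xi$ have level $k$. Let $\ell$ be the linear part of an affine map that Definition 3.4 provides at $\xi$, and let $M$ consist of the first $k$ rows of $D(I-\ell)$. Then $M$ is integral, has rank $k$, and has absolute row sums at most $2D$. Also $M\xi\in\mathbb Z^k$. If $\xi$ lies on a face with direction space $V$, then
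$$\xi\in\theta+\tfrac12\mathbb Z^d+V. \tag{5}$$
Choose a basis of $V$ from $G$. The images of its vectors under $M$ are integral, with entries at most $2D\kappa$ in absolute value.

Suppose that $\dim V<k$. By Cramer's rule, some nonzero integer combination $a^T$ of the rows of $M$ vanishes on $V$ and has $\|a\|\le H$. Then (5) gives $a^T\theta\in\frac12\mathbb Z$. But the choice of $\theta$ gives $0<|a^T\theta|\le1/3$, a contradiction.

For the second claim, let $\xi=\xi(X(x))$, and assume $k<d$. Take the face that contains $\xi$ in its relative interior. Applying (4) to $v$ and $-v$ shows that $\|v\|\le2\kappa^2\|v\|_{[k]}$ on $V$. Since $Mv=0$ implies $\|v\|_{[k]}\le\varepsilon\|v\|$, the matrix $M$ is injective on $V$. We can therefore solve for the $V$-component in (5) from the integral vector $M\xi$. By Cramer's rule, $\xi$ has a common denominator at most $2(4H)^dH\le E$. □

We can now define the objective function.

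**Theorem 3.7** *Let $\gamma$ be admissible, and put*
$$f_\gamma(x):=\max\{\Phi(\xi):\xi\in X(x)\}\qquad(x\in\Lambda).$$
*If $x,h\in\Lambda$ and $f_\gamma(x+h)>f_\gamma(x)$, then $f_\gamma(x+g)>f_\gamma(x)$ for some $g\in G$ with $g\sqsubseteq h$.*

PROOF. Let $X:=X(x)$ and $\xi:=\xi(X)$, and let $C$ be the cone of feasible directions at $\xi$. Since $f_\gamma(x)$ is not the largest possible score, $\xi$ has a level $k<d$ and a sign $\sigma$.

Write $h$ as a conformal sum of elements of $G$. If all summands were in $C$, then $X+h\subset\xi+C$, and Lemma 3.5 would give $f_\gamma(x+h)\le f_\gamma(x)$. So some summand $g$ is not in $C$.

Let $\Sigma$ be the relative interior of the smallest face of $X$ containing $\xi$, and let $V$ be its direction space. The cone of feasible directions is $C$ at every $\eta\in\Sigma$. Thus, in any representation of $\eta$ as a point of the zonotope $X$, the coefficient of $g$ equals $\frac12$. It follows that
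$$\Sigma-[0,1]g\subset X,\qquad \Sigma+[0,1]g\subset X+g. \tag{6}$$
In particular, $\xi\in X+g$.

We have $g\notin V$, and $\dim V\ge k$ by Lemma 3.6. So $V+\mathbb Rg$ contains $k+1$ linearly independent elements of $G$. By the choice of $Y$, it contains a vector $v$ with $\|v\|_{[k]}=0$ and $\sigma v_{k+1}>0$. Scale $v$ to be sufficiently short. Then $\xi+v\in X\cup(X+g)$ by (6), and
$$\varphi(\xi+v,\gamma(\xi))>\varphi(\xi,\gamma(\xi)).$$
Since $\xi=\Psi_X(\gamma(\xi))$, the point $\xi+v$ is not in $X$, so it lies in $X+g$. Hence $\xi\ne\Psi_{X+g}(\gamma(\xi))$, that is, $\xi\ne\xi(X+g)$. Lemma 3.5, applied to $X+g$, gives $f_\gamma(x+g)>\Phi(\xi)=f_\gamma(x)$. □

## 4 Objective functions that are hard to maximize

We choose $\gamma$ at random so that each of the $d$ levels multiplies the number of evaluations by a logarithmic factor. Fix an integer $K\ge2$, and put
$$s_0:=4(d+1)\kappa,\qquad \rho_j:=3Ds_{j-1},\qquad s_j:=2(d+1)K\rho_j\qquad(j=1,\dots,d).$$

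We use the standard device of diagonally shifted grids; see, for example, [1]. For $j,r\in\{0,\dots,d\}$, *grid $(j,r)$* consists of the hyperplanes
$$\xi_i\in\frac r{d+1}s_j+s_j\mathbb Z,\qquad i>j.$$
Its *cells* are the components of the complement of these hyperplanes. Cells of different grids are regarded as different. Let $\delta_{j,r}(\xi)$ be the distance from $\xi$ to the union of the hyperplanes. Grid $(d,r)$ has a single cell, and $\delta_{d,r}=+\infty$.

Fix $j$ and $\xi$. Each coordinate of $\xi$ is at distance less than $s_j/(2(d+1))$ from $\frac r{d+1}s_j+s_j\mathbb Z$ for at most one $r$. So some $r$ satisfies
$$\delta_{j,r}(\xi)\ge\frac{s_j}{2(d+1)}. \tag{7}$$
For the least such $r$, we call the cell of grid $(j,r)$ containing $\xi$ the *$j$-home* of $\xi$. The right-hand side of (7) is at least $2\kappa$. Hence $X(x)$ lies in the $j$-home of $x$, for every $x\in\Lambda$ and every $j$.

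For $j\ge1$, give each cell $Q$ of each grid $(j,r)$ an independent, uniformly distributed *height* $a_Q\in\{1,\dots,K\}$. Define
$$\gamma_j(\xi):=\frac1D\sum_{r=0}^d\min\{\delta_{j,r}(\xi),\ \rho_j\,a_{Q(j,r,\xi)}\}, \tag{8}$$
where $Q(j,r,\xi)$ is the cell of grid $(j,r)$ containing $\xi$. On the hyperplanes of that grid, the corresponding term is $0$.

Each term of the sum is 1-Lipschitz. At each point it agrees with an integer constant, or with $\pm\xi_i$ plus an integer. Since $(d+1)/D=\varepsilon$, the map $\gamma$ is admissible.

The *rank* of $x\in\Lambda$ is the first entry of $f_\gamma(x)$, that is, the highest level that occurs in $X(x)$. Our first lemma shows that all evaluations with the same $(j-1)$-home together reveal little about $\gamma_j$.

**Lemma 4.1** *Let $j\ge1$, and let $P$ be a cell of a grid $(j-1,r')$. As the heights vary, the function $\xi\mapsto\operatorname{sgn}(\gamma_j(\xi)-\xi_j)$ has at most $3^{d+2}$ different restrictions to $P$.*

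PROOF. The coordinates $j,\dots,d$ vary by at most $s_{j-1}<\rho_j$ on $P$, and so does every finite $\delta_{j,r}$. Consider the $r$-th term in (8). If $P$ meets a hyperplane of grid $(j,r)$, this term equals $\delta_{j,r}$ throughout $P$. Otherwise $P$ lies in one cell of that grid, and on $P$ the term has one of three forms:

- the function $\delta_{j,r}$;
- a constant integer multiple of $\rho_j$;
- the function $\min\{\delta_{j,r},\rho_ja\}$, where $a$ is the unique integer, if there is one, with $\rho_ja\in\delta_{j,r}(P)$.

Thus on $P$ we have $\gamma_j=\psi+3s_{j-1}e$, where $e\in\mathbb Z$ and $\psi$ belongs to a fixed list of at most $3^{d+1}$ functions. Each $\psi$ is $\varepsilon$-Lipschitz and depends only on the coordinates after the $j$-th. So $\psi(\xi)-\xi_j$ varies by at most $2s_{j-1}$ on $P$. For each $\psi$, therefore, at most one value of $e$ allows $\gamma_j(\xi)-\xi_j$ to vanish somewhere on $P$. All other values give a constant nonzero sign. The number of restrictions is at most $3^{d+1}+2$. □

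Consider a deterministic algorithm that makes at most $q$ evaluations of $f_\gamma$. For $j=0,\dots,d$, let $m_j$ be the number of different $j$-homes of evaluated points of rank at least $j$.

**Lemma 4.2** *For $j=1,\dots,d$,*
$$\mathbb E[m_{j-1}]\ \ge\ \frac{\log_3K}{(d+1)(d+2)}\ \mathbb E[m_j].$$

PROOF. Fix all heights except those that occur in $\gamma_j$. It is then determined which points have rank less than $j-1$, and their values are determined too. The value of any other point $x$ is determined by the restriction of $\operatorname{sgn}(\gamma_j(\xi)-\xi_j)$ to the $(j-1)$-home of $x$, because this cell contains $X(x)$.

Run the algorithm. Whenever it evaluates a point of rank at least $j-1$, reveal this restriction on the $(j-1)$-home of the point, unless it has been revealed already. By Lemma 4.1, this defines a finite decision tree with at most $3^{d+2}$ branches at each node. A leaf determines the whole run, and its depth is $m_{j-1}$. Let $\mathcal H$ be the entropy, to base 3, of the leaf that is reached. The source coding bound [3, Theorem 5.3.1] gives
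$$\mathcal H\le(d+2)\,\mathbb E[m_{j-1}]. \tag{9}$$

Now fix a leaf. Among its $m_j$ different $j$-homes, at least $m_j/(d+1)$ belong to one grid $(j,r)$. Let $Q$ be one of these, and let $x$ be an evaluated point of rank at least $j$ with $j$-home $Q$. If the leaf is reached, some $\xi\in X(x)$ satisfies $\xi_j=\gamma_j(\xi)$, and so
$$|\gamma_j(x)-x_j|\le2\kappa.$$
By (7), $\delta_{j,r}(x)\ge K\rho_j$. Hence $\gamma_j(x)$ equals $3s_{j-1}a_Q$ plus terms from the other grids. Given the heights in those grids, at most one value of $a_Q$ is possible, since $3s_{j-1}>4\kappa$.

The heights are independent, so the leaf has probability at most $K^{-m_j/(d+1)}$. Therefore
$$\mathcal H\ge\frac{\log_3K}{d+1}\,\mathbb E[m_j].$$
Combine this with (9), and average over the heights that were fixed. □

**Theorem 4.3** *Let $N\ge(6\kappa(d+1))^{2d+2}K^d$. For every choice of heights, some $x\in\Lambda$ with $\|x\|_\infty\le N$ has rank $d$. If a randomized algorithm makes at most $q$ evaluations of $f_\gamma$, and evaluates a point of rank $d$ with probability at least $1/2$, then*
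$$q\ \ge\ \frac12\left(\frac{\log_3K}{(d+2)^2}\right)^d.$$

PROOF. By (8), $0\le\gamma_j\le s_d$ for all $j$. So the fixed point of $\gamma$ has norm at most $s_d$. It lies in some $X(x)$, and this $x$ has rank $d$. By (3),
$$\|x\|_\infty\le\kappa(s_d+\kappa)\le2\kappa s_d=8(d+1)\kappa^2\,(6\kappa(d+1))^{2d}K^d\le N.$$

For the second claim, fix the random choices of the algorithm so that it succeeds with probability at least $1/2$ over the heights. Then $m_0\le q$ and $\mathbb E[m_d]\ge1/2$. Apply Lemma 4.2 for $j=1,\dots,d$. □

## 5 Arbitrary feasible sets and variable dimension

It remains to find, for each $k$, a part of $F$ of dimension at least $k$ that extends a distance of order $w_k$ in all of its directions. We then steer the optimum into that part.

PROOF of Theorem 1.3(ii). Fix $k\le d$. It suffices to prove a lower bound of order $\log^k(w_k+2)$. One evaluation is always needed, so we may assume that $w_k$ exceeds a suitable constant depending on $A$.

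Let $S$ be the set of coordinates of width less than $w_k$. Form $A'$ by appending to $A$ the unit rows indexed by $S$. Then
$$d':=\dim L(A')\ge k,\qquad G(A')\subset G(A).$$
Only finitely many matrices $A'$ arise from a given $A$.

For each coordinate, choose a point of $F$ that minimizes it and one that maximizes it. Let $\bar x$ be the average of these $2n$ points. For $i\notin S$, the number $\bar x_i$ is at distance at least $w_k/(2n)$ from both $l_i$ and $u_i$. Take any $x'\in F$, and write $2n(\bar x-x')$ as a conformal sum $\sum_g\mu_gg$ with $g\in G(A)$ and $\mu_g\in\mathbb Z_+$. Put
$$x^0:=x'+\sum_g\Big\lfloor\frac{\mu_g}{2n}\Big\rfloor g.$$
This point lies coordinatewise between $x'$ and $\bar x$, so it is feasible. Its $\ell_\infty$-distance from $\bar x$ is at most $\Gamma:=\sum_{g\in G(A)}\|g\|_\infty$. Therefore
$$x^0+h\in F\quad\text{for all } h\in\Lambda(A')\text{ with }\|h\|_\infty\le N:=\frac{w_k}{2n}-\Gamma. \tag{10}$$

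Apply Sections 3 and 4 to $A'$, with $K:=\lceil w_k^{1/(2d)}\rceil$. For large $w_k$, the number $N$ satisfies the hypothesis of Theorem 4.3. For $x\in\mathbb Z^n$ with $Ax=b$, define
$$f(x):=\begin{cases}f_\gamma(x-x^0)&\text{if } x-x^0\in\Lambda(A'),\\[2pt] \big(-1,\ -\sum_{i\in S}|x_i-x^0_i|\big)&\text{otherwise.}\end{cases}$$
Let $f$ be constant on the points with $Ax\ne b$.

We check (1) for $G(A)$, and hence for $T$. Suppose that $h\in\Lambda(A)$ and $f(x+h)>f(x)$, so that $Ax=b$. If $x-x^0\in\Lambda(A')$, then also $h\in\Lambda(A')$, and Theorem 3.7 applies. Otherwise $h$ strictly increases the separable concave function $-\sum_{i\in S}|x_i-x_i^0|$. By Theorem 1.1, so does some $g\in G(A)$ with $g\sqsubseteq h$, and this $g$ increases $f$.

Next we convert the pairs to numbers. Every value of $f$ on $F$ is a pair $(j,t)$ with $-1\le j\le d'$. By Lemma 3.6, $t$ is rational with denominator at most $E$. Every coordinate has width $O(w_1)$, because the $d$ coordinates selected in Section 2 determine the others linearly. So $|t|\le\tau$ for a positive integer $\tau=O(w_1)$ that is independent of $\gamma$. On the finitely many pairs with these properties, the map
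$$(j,t)\longmapsto 4\tau E^2j+\lfloor E^2t\rfloor \tag{11}$$
is strictly increasing. Extend it, independently of $\gamma$, to a strictly increasing real-valued map on the countable set $\{-1,\dots,d'\}\times\mathbb Q$. Composing $f$ with this map preserves (1) and reveals no further information. The values on $F$ become integers of absolute value $O(w_1)$.

By (10) and Theorem 4.3, the optimal points of $F$ are the feasible points $x^0+h$ with $h\in\Lambda(A')$ of rank $d'$. Evaluations outside $x^0+\Lambda(A')$ do not depend on the heights. So Theorem 4.3 shows that an algorithm needs at least
$$\frac12\left(\frac{\log_3w_k}{2d(d+2)^2}\right)^{d'}$$
evaluations. Since $d'\ge k$ and $w_k$ is large, this is the required bound. □

The constants in Theorem 4.3 are explicit enough to let the dimension grow.

**Corollary 5.1** *For every $n$ there is an integer $N$ with $O(n^3)$ bits such that the following holds. Consider the functions that have $G(0)=\{\pm e_1,\dots,\pm e_n\}$ as a test set for $A=0$, and whose values on $\{-N,\dots,N\}^n$ are integers with $O(n^3\log(n+1))$ bits. Every randomized algorithm that maximizes each of them over this box with probability at least $1/2$ needs at least $2^{n-1}$ evaluations in the worst case.*

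PROOF. Here $d=n$. Take the Vandermonde matrix $Y_{ij}:=j^{i-1}$. If $x$ has at most $k$ nonzero entries, Lagrange interpolation gives
$$\|x\|_\infty\le(n+1)^{n-1}\max_{i\le k}|(Yx)_i|.$$
Also $\|Yx\|_\infty\le n^n\|x\|_\infty$. Hence (2) and (3) hold with $\kappa:=(n+1)^{2n}$. Apply Theorems 3.7 and 4.3 with
$$K:=3^{2(n+2)^2},\qquad N:=(6\kappa(n+1))^{2n+2}K^n.$$
Convert the values by (11), with $\tau:=\kappa(N+1)$. The bound on their length follows from $\log E=O(n^3\log(n+1))$. □

We remark that Theorem 1.3(i) uses nothing about the origin of $T$. Once a test set is in hand, it therefore applies to every objective covered by Theorem 4.5 of [11], including those with superadditive cones. Part (ii) shows that, for $T\supseteq G(A)$, any improvement beyond a constant factor must use more about the objective than the fact that $T$ is a test set for it.
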